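# Asymptotic Equivalence of Sampled Gaussian Curves and Curves in White Noise: A Phase Transition Inside the Sparse Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ Gaussian curves with unknown mean and covariance are each observed at $m$ independent uniform locations, with Gaussian errors of known variance. We determine when these data are asymptotically equivalent, in Le Cam's sense, to observing the curves continuously in white noise, that is, to a spiked covariance model. For curves whose periodic Sobolev norm of order $\alpha\ge2$ has bounded second moment, the boundary is $m=n^{3/(8\alpha-2)}$. Equivalence holds when $m$ exceeds this value by a power of $\log n$, and fails when $m$ is at most of this order. The boundary lies strictly below the known transition $n^{1/(2\alpha)}$ between sparse and dense sampling. For twice differentiable curves it is $n^{3/14}$, compared with $n^{1/4}$. Above it, every decision problem with bounded loss has asymptotically the same attainable risks in the two models. The positive result extends to reproducing kernels with bounded eigenfunctions and the same eigenvalue decay. It becomes false on a common grid, and also for general non-Gaussian curves.

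**Key words:** Asymptotic equivalence, covariance function, functional data analysis, Le Cam distance, phase transition, reproducing kernel Hilbert space, spiked covariance model, Wishart distribution.

## 1 Introduction

Much of functional and longitudinal data analysis carries multivariate methods over to curves. The normal theory behind those methods rests on one fact: the sample mean and a Wishart matrix contain all the information in the data. This fact is lost when each subject is measured at its own locations. The standard model for such data is

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m;\quad i=1,\dots,n. \tag{1}$$

Here the $X_i$ are copies of a process with mean $\mu$ and covariance $C$, the $T_{ij}$ are uniform on $[0,1]$, the $\varepsilon_{ij}$ are $N(0,\sigma_0^2)$, and all of these are independent.

The theory for (1) has been developed one target and one loss at a time. Hall, Müller and Wang (2006) studied principal components. Cai and Yuan (2010) observed that sample paths in a reproducing kernel Hilbert space (RKHS) force $C$ into a tensor product space. For paths of smoothness $\alpha$ they obtained the integrated squared error rate $(nm/\log n)^{-2\alpha/(2\alpha+1)}+n^{-1}$. This rate separates sparse from dense sampling near $m=n^{1/(2\alpha)}$. Further rates and transitions were given by Zhang and Wang (2016), Gupta and Sriperumbudur (2026) and Yan and Yao (2026), among others.

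Behind these results is a question raised by Cai and Yuan. The roughly $nm^2$ products $Y_{ij}Y_{ij'}$ are redundant and correlated, so how much information do they carry? We answer it by comparing (1) with the model

$$d\tilde Y_i(t)=X_i(t)\,dt+\sigma_0m^{-1/2}\,d\mathbb B_i(t),\qquad i=1,\dots,n, \tag{2}$$

where the $\mathbb B_i$ are independent Brownian motions. For Gaussian curves, (2) is a normal sample with covariance $C+\sigma_0^2I/m$. This is the spiked covariance model of Johnstone (2001), with possibly infinitely many spikes.

We show that for Gaussian curves of periodic Sobolev smoothness $\alpha\ge2$, with $\sigma_0$ known, the boundary for asymptotic equivalence of (1) and (2) is

$$m=n^{3/(8\alpha-2)},$$

up to a logarithmic factor. Equivalence thus covers the whole dense regime and a polynomial range of the sparse regime. No assumption is made on the rank of $C$, its eigengaps, or lower bounds for its eigenvalues.

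In the sparse part of this range, the pooled data resolve frequencies higher than $m$, which no single curve can resolve. The equivalence is therefore a property of the sample as a whole. The failure below the boundary also takes an unexpected form: there are questions that the sampled data answer *better* than the continuous record.

For a single function, regression was shown to be equivalent to white noise by Brown and Low (1996). Random designs were treated by Brown, Cai, Low and Zhang (2002) and Reiß (2008). Applied curve by curve, such results have errors that accumulate with $n$. Meister (2011) treated functional linear regression with fully observed predictors. Golubev, Nussbaum and Zhou (2010) and Butucea, Meister and Rohde (2024) reduced certain Gaussian covariance experiments to Gaussian shift experiments. To our knowledge, no equivalence theorem has been available for (1) with unknown covariance.

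Our proof does not pass through a Gaussian shift. It interpolates between two covariance experiments and differentiates the Bayes risk along the path. The irregularities of the individual designs then cancel to first order, and the second order term determines the boundary.

Section 2 sets up the comparison and Section 3 states the results. Section 4 discusses their scope. Proofs are in Section 5, with two technical lemmas deferred to the Appendix.

## 2 Methodology

### 2.1 The two experiments

Let $K(s,t)=\sum_{j\ge1}\rho_j\varphi_j(s)\varphi_j(t)$ be a Mercer kernel, with $\{\varphi_j\}$ orthonormal in $L_2[0,1]$. We assume that

$$0<\rho_j\le c_0j^{-2\alpha},\qquad \|\varphi_j\|_\infty\le c_0,\qquad \alpha\ge2. \tag{3}$$

In the *periodic Sobolev case*, $\rho_j\asymp j^{-2\alpha}$ and $\{\varphi_j\}$ is the trigonometric basis $1,\sqrt2\cos2\pi t,\sqrt2\sin 2\pi t,\dots$.

Let $\mathcal P$ be the set of pairs $\theta=(\mu,C)$ of Gaussian processes satisfying

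$$\mathbb E\|X\|_{\mathcal H(K)}^2\le M_0. \tag{4}$$

This is the path condition of Cai and Yuan (2010). Write $\mathcal E_{n,m}$ for the experiment of observing all $(T_{ij},Y_{ij})$ in (1), and $\mathcal W_{n,m}$ for that of observing (2). Both have parameter set $\mathcal P$, and $\sigma_0>0$ is known.

### 2.2 Le Cam distance

For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, let

$$\delta(\mathcal E,\mathcal F)=\inf_{\mathcal K}\sup_\theta\|\mathcal KP_\theta-Q_\theta\|_{\rm TV},\qquad \Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\}.$$

The infimum is over Markov kernels, and total variation takes values in $[0,1]$. Asymptotic equivalence means that $\Delta\to0$.

We use Le Cam's randomization criterion (Le Cam and Yang, 2000, Chapter 2). For dominated experiments on Polish spaces, such as ours,

$$\delta(\mathcal E,\mathcal F)=\sup\{\mathcal R(\mathcal E)-\mathcal R(\mathcal F)\}. \tag{5}$$

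Here $\mathcal R$ is the Bayes risk, and the supremum is over finitely supported priors, finite action sets and losses with values in $[0,1]$. In particular, it is enough to bound $\Delta$ uniformly over finite subsets of $\mathcal P$.

## 3 Asymptotic Equivalence

Throughout, let $\gamma=(8\alpha-2)/3$.

**Theorem 1** *Assume (3). There are constants $b,c,m_0$, depending only on $\alpha,c_0,M_0,\sigma_0$, such that over the Gaussian class $\mathcal P$,*

$$\Delta(\mathcal E_{n,m},\mathcal W_{n,m})\le\frac c{\log m}\qquad\text{whenever } m\ge m_0\text{ and } n\le m^\gamma(\log m)^{-b}.$$

*In particular, the experiments are asymptotically equivalent if $n\to\infty$ and $m\ge n^{3/(8\alpha-2)}(\log n)^b$.*

The exponent cannot be improved.

**Theorem 2** *Consider the class $\mathcal P$ in the periodic Sobolev case with $\alpha\ge2$, and let $n\to\infty$. If $m=O(n^{3/(8\alpha-2)})$, then*

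$$\liminf\delta(\mathcal W_{n,m},\mathcal E_{n,m})>0.$$

*If $m=o(n^{3/(8\alpha-2)})$, then $\delta(\mathcal W_{n,m},\mathcal E_{n,m})\to1$. Both statements hold even when $\mu=0$ is known.*

The exponent has a simple explanation. Condition (4) permits about $k=(m\sqrt n)^{1/(2\alpha+1)}$ disjoint bumps whose variances are barely detectable. The information about a small variance is quadratic in the number of measurements falling on the bump. Random clustering of the locations therefore raises it by a relative amount of order $k/m$. Across $k$ bumps, this gain becomes visible when $\sqrt k\cdot k/m$ is of order one, that is, when $n\asymp m^\gamma$. Theorem 1 shows that, up to logarithms, no other difference between the models appears earlier.

Composing a procedure with the kernels supplied by Theorem 1 gives the following.

**Corollary 3** *Under the conditions of Theorem 1, take any action space and any loss with values in $[0,1]$, both allowed to depend on $(n,m)$. Every procedure in either experiment has a randomized counterpart in the other whose risk differs by $O(1/\log m)$, uniformly over $\mathcal P$. Minimax risks over any subset of $\mathcal P$ therefore differ by $O(1/\log m)$.*

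The corollary covers error probabilities for the mean, covariance, eigenvalues and eigenfunctions in any metric. It also covers the level and power of tests and the coverage of confidence sets. Since probabilities are preserved up to $o(1)$, sharp constants and limit distributions transfer along with rates.

Finally, Theorem 1 needs both the random design and some distributional assumption on the curves.

**Proposition 4** *Consider the periodic Sobolev case with $\alpha\ge 2$, and let $n\to\infty$.*

*(a) If the random design is replaced by the grid $T_{ij}=j/m$, and $m=o(n^{1/(2\alpha-1)})$, then $\liminf\Delta(\mathcal E_{n,m},\mathcal W_{n,m})\ge1/2$.*

*(b) If $\mathcal P$ is replaced by the set of all laws satisfying (4), and $(\log n)^{2\alpha+3}\le m=o(\sqrt n)$, then $\Delta(\mathcal E_{n,m},\mathcal W_{n,m})\to1$.*

## 4 Discussions

For Gaussian curves in the periodic Sobolev class with $\alpha\ge2$, there are two distinct transitions. Near $m=n^{3/(8\alpha-2)}$ the irregular design ceases to matter, and sampling acts only as additive white noise of level $\sigma_0^2/m$. Near the larger value $m=n^{1/(2\alpha)}$, that noise ceases to affect the integrated squared error rate.

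The proof of Theorem 1 uses the domain only through (3). It therefore applies to other domains and to known nonuniform designs, provided (3) holds for the eigensystem of $K$ under the design distribution and the white noise is defined with respect to that distribution. The variance $\sigma_0^2$ is taken as known because model (2) reveals it exactly.

Three questions remain. We have not determined the logarithmic factor at the boundary. We have not treated $\alpha<2$, where our remainder estimates would need refinement. Finally, the kernels in Theorem 1 are obtained from (5), so the proof gives no algorithm for transforming the data.

## 5 Proofs

By rescaling we take $\sigma_0=1$. The letter $c$ denotes positive constants depending only on the model constants. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A prime on a vector or matrix denotes transposition, and $\operatorname{sym}G=(G+G')/2$.

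### 5.1 Proof of Theorem 1

We fix a large $m$ and drop it from the subscripts. By (5), we may assume that $\mathcal P$ is finite. We first convert a small number of sampled curves into white noise curves. We then repeatedly use the curves already converted to convert as many again.

Let $\ell=(\log m)^2$, and write $x\lesssim y$ if $x\le\ell^cy$ for large $m$. Call an event *negligible* if its probability is $O(m^{-a})$ for every $a$. Since $n\le m^\gamma$, a union of such events over the curves is negligible.

For an integer $k$ with $m^{2/5}\le k\le m^\gamma$, put

$$N=\lceil(km\ell^2)^{1/(2\alpha)}\rceil,\qquad p=(km^2)^{1/(2\alpha+1)},\qquad q=\sqrt{N/k},\qquad r=\sqrt{p/k}=mp^{-\alpha},$$

$$\eta=\ell\left(\sqrt{N/m}+N/m\right),\qquad \tau=1+\eta,\qquad \zeta=\sqrt k\,\eta\tau qr.$$

Here $N$ is a truncation level, $q$ and $r$ will be localization radii, and $\eta$ will bound the irregularity of one design. Because $\alpha\ge2$,

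$$N^4\lesssim km,\qquad N\lesssim m^{17/12},\qquad p\le\min\{m^{4/3},(km^2)^{1/5}\}.$$

Consequently

$$\tau^2q^2\lesssim\frac Nk+\frac{N^3}{km^2}\lesssim m^{-1/20},\qquad \zeta^2\lesssim\frac{N^2p}{km}+\frac{N^5p}{km^4}\lesssim m^{-1/10}+\frac{Np}{m^3}\lesssim m^{-1/10}. \tag{6}$$

Let $P_j$ be the projection onto $\varphi_1,\dots,\varphi_j$. By (3), (4) and the Cauchy–Schwarz inequality,

$$\mathbb E\|X-P_jX\|_{L_2}^2\le cj^{-2\alpha},\qquad \sup_t\mathbb E\{(X-P_jX)(t)\}^2\le cj^{1-2\alpha}. \tag{7}$$

The same bounds hold for $\mu$, for $X-\mu$, and for their truncations.

In any experiment with at most $4k+4$ curves of either kind, replace each $X_i$ by $P_NX_i$. Conditioning on the curves and locations shows that the cost in total variation is at most $c(kmN^{-2\alpha})^{1/2}\le c/\ell$. We make this replacement at each stage, and regard $\mu$ as an $N$-vector and $C$ as an $N\times N$ matrix. A white noise curve then reduces by sufficiency to

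$$z\sim N(\sqrt m\,\mu,\Sigma),\qquad \Sigma=I+mC.$$

Let $\phi(t)=(\varphi_1(t),\dots,\varphi_N(t))'$. For a sampled curve, let $U$ be the $m\times N$ matrix with rows $\phi(T_j)'$, and put $\Xi=U'U/m-I$.

We use the matrix Bernstein inequality (Tropp, 2012). A sum of independent centered symmetric $N\times N$ matrices, each of norm at most $a$ and with total variance of norm at most $v$, has norm above $x$ with probability at most $2N\exp\{-x^2/(2v+2ax/3)\}$. With $a,v\le cN/m$, it shows that $\{\|\Xi\|>\eta\}$ is negligible.

**Lemma 5** *If $n\le2\lceil m^{2/5}\rceil+2$, then $\Delta(\mathcal E_n,\mathcal W_n)\le c/\ell$.*

*Proof.* Take $k=\lceil m^{2/5}\rceil$, so that $N\lesssim m^{7/20}$ and $\eta\to0$. When $\|\Xi\|\le\eta$, a sampled curve reduces, given its design, to its least squares estimate $X+N(0,(U'U)^{-1})$.

Let $\mathcal W^\pm$ be the truncated white noise experiments with $m(1\pm\eta)$ in place of $m$. Outside a negligible event, adding Gaussian noise turns $\mathcal W^+$ into either of our experiments, and turns either of them into $\mathcal W^-$. It therefore suffices to bound $\delta(\mathcal W^-,\mathcal W^+)$.

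As in Reiß (2008), we treat low and high frequencies differently. Put

$$j_0=\lceil m^{1/(2\alpha+1)}\rceil.$$

Keep the first $j_0$ coordinates and multiply the others by $\{(1-\eta)/(1+\eta)\}^{1/2}$. Given $X$, the Kullback–Leibler divergence from the target is at most $c\eta^2(j_0+m|X-P_{j_0}X|^2)$ per curve. Its expected total is at most

$$ck\eta^2j_0\lesssim m^{2/5+7/20+1/5-1}=m^{-1/20}.$$

Pinsker's inequality completes the proof. ∎

The main step is to show that, for $k_1\le2k+2$,

$$\Delta(\mathcal W_{2k+2}\otimes\mathcal E_{k_1},\ \mathcal W_{2k+2+k_1})\le\frac c\ell+\ell^c\,\frac{p^{3/4}}m. \tag{8}$$

To see that this suffices, note that $p^{3/4}/m=(k/m^\gamma)^{3/(8\alpha+4)}$. If $b$ is large enough, the right side of (8) is at most $c/\ell$ for all $k\le n$. Starting from Lemma 5, $O(\log m)$ applications of (8) convert all $n$ curves, with total error $O(1/\log m)$.

To prove (8), split the $2k+2$ white noise curves into two equal groups. The first localizes the parameter, following the sample splitting principle of Nussbaum (1996). The second will permit an integration by parts.

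**Localization.** Let $\mathcal J=\{j_0,2j_0,4j_0,\dots\}$, ending at the first term that is at least $N$. Put $\Pi_{j_0}=P_{j_0}$, and $\Pi_j=P_j-P_{j/2}$ for the other $j\in\mathcal J$, where $P_j=I$ for $j\ge N$. For an $N\times N$ matrix define

$$\|G\|_\diamond=\|G\|_F+\|\phi'G\phi\|_{L_2}.$$

The second term measures the kernel with coefficients $G$ along its diagonal. For two parameters $\theta,\theta_0$, write

$$H=I-\Sigma^{-1},\quad H_0=I-\Sigma_0^{-1},\quad A=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I,\quad \nu=\sqrt m\,\Sigma_0^{-1/2}(\mu-\mu_0).$$

The following lemma is proved in the Appendix.

**Lemma 6** *From $k+1$ white noise curves one can compute a subset of $\mathcal P$ that contains the true parameter with probability at least $1-c/\ell$, and any two members $\theta,\theta_0$ of which satisfy*

$$\|A\|\lesssim q,\qquad\|A\|_F\lesssim r,\qquad|\nu|\lesssim\min(q,r), \tag{9}$$

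$$\|\Pi_{j_1}(H-H_0)\Pi_{j_2}\|_\diamond\lesssim r\left(\frac p{j_1j_2}\right)^{1/4},\qquad j_1,j_2\in\mathcal J. \tag{10}$$

The first group is common to both experiments in (8), so we may keep it and choose a Markov kernel according to the subset it produces. It remains to compare $\mathcal W_{k+1}\otimes\mathcal E_{k_1}$ with $\mathcal W_{k+1+k_1}$ on a fixed set satisfying (9) and (10). Fix $\theta_0$ in that set.

**Reduction to exponential families.** Define

$$\Omega=I-(I+A)^{-1},\qquad\beta=(I-\Omega)\nu,\qquad \tilde G=\Sigma_0^{-1/2}G\Sigma_0^{-1/2}.$$

The bounds (9) also hold for $(\Omega,\beta)$, and $\tilde\Omega=H-H_0$. For a white noise curve, the law of $w=\Sigma_0^{-1/2}(z-\sqrt m\mu_0)$ is $N(0,I)$ tilted by

$$\exp(w'\Omega w/2+\beta'w). \tag{11}$$

For a sampled curve with response vector $Y$, put

$$y=(I+UC_0U')^{-1/2}(Y-U\mu_0),\qquad B=m^{-1/2}(I+UC_0U')^{-1/2}U\Sigma_0^{1/2}.$$

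Given the design, $y\sim N(B\nu,I+BAB')$. Since $I+C_0U'U=\Sigma_0(I+H_0\Xi)$, we have

$$B'B=I+F,\qquad F=\tilde\Psi,\qquad\Psi=\Xi(I+H_0\Xi)^{-1}.$$

The next lemma is also proved in the Appendix. Its bound (13) is the first order cancellation mentioned in the Introduction.

**Lemma 7** *On $\{\|\Xi\|\le\eta\}$ we have $\|F\|\le2\eta$. Redefine $\Psi$ and $F$ to be zero off this event. Then*

$$\|\mathbb EF\|\le cm^{-3/4}, \tag{12}$$

*and, for symmetric $G_1,G_2$, the symmetric bilinear form $\mathcal L(G_1,G_2)=\mathbb E\operatorname{tr}(G_1\Psi G_2\Psi)$ satisfies*

$$|\mathcal L(G_1,G_2)|\le\frac cm\|G_1\|_\diamond\|G_2\|_\diamond. \tag{13}$$

On $\{\|\Xi\|\le\eta\}$, replace the law of $y$ by $N(0,I_m)$ tilted by (11), with $w=B'y$. This law has precision $I-B\Omega B'$ and mean $(I-B\Omega B')^{-1}B\beta$. By (6), both $\|B\Omega B'\|$ and $\|BAB'\|$ tend to zero. Using $A-\Omega=\Omega A$, we find

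$$(I-B\Omega B')(I+BAB')=I-B\Omega FAB',\qquad (I-B\Omega B')B\nu=B\beta-B\Omega F\nu.$$

The Kullback–Leibler divergence between the old and new laws is therefore at most

$$c\|B\Omega FAB'\|_F^2+c|B\Omega F\nu|^2\lesssim\eta^2\tau^2q^2r^2.$$

Over $k_1$ curves, the cost in total variation is $\lesssim\zeta$.

After this replacement $w$ is sufficient given the design, and its law is $N(0,I+F)$ tilted by (11). On the negligible event $\{\|\Xi\|>\eta\}$ we substitute a white noise curve, in agreement with $F=0$.

**Interpolation.** Condition on the designs, and set $F_i=0$ for the $k+1$ white noise curves. For $0\le t\le1$, let $\mathcal F_t$ consist of independent vectors $w_i$ with laws $N(0,M_{it})$ tilted by (11), where $M_{it}=I+tF_i$. We must compare $\mathcal F_1$ with $\mathcal F_0$.

Let $\mathbb V$ be the Euclidean space of pairs $(G,g)$, where $G$ is a symmetric matrix and $g$ is a vector. The natural parameter and sufficient statistic of $\mathcal F_t$ are

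$$\omega_\theta=(\Omega,\beta),\qquad S=\sum_i\left(\tfrac12(w_iw_i'-M_{it}),\ w_i\right).$$

Define a random self-adjoint operator $\Gamma$ on $\mathbb V$ by

$$\langle(G_1,g_1),\Gamma(G_2,g_2)\rangle=\sum_i(G_1w_i+g_1)'F_i(G_2w_i+g_2).$$

**Lemma 8** *Fix the designs and a decision problem as in (5), with prior $\pi$. For every deterministic skew-symmetric operator $\mathcal A$ on $\mathbb V$,*

$$|\mathcal R(\mathcal F_1)-\mathcal R(\mathcal F_0)|\le c\sum_\theta\pi_\theta\int_0^1\left\{\operatorname{Var}_{t,\theta}^{1/2}\langle\omega_\theta,\Gamma\omega_\theta\rangle+k^{-1/2}\,\mathbb E_{t,\theta}|(\Gamma+t\mathcal A)\omega_\theta|\right\}dt. \tag{14}$$

*Proof.* Write $\mathbb E_{t,0}$ for expectation under $\omega=0$. The Gaussian interpolation formula, which goes back to Slepian (1962), gives for smooth $f$

$$\frac d{dt}\mathbb E_{t,0}f(S)=\frac12\sum_i\mathbb E_{t,0}\left\{\operatorname{tr}\left(F_i\nabla_{w_i}^2[f(S)]\right)-\langle(F_i,0),\nabla f(S)\rangle\right\}=\frac12\mathbb E_{t,0}\operatorname{Tr}\{\Gamma\nabla^2f(S)\}. \tag{15}$$

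The first derivative terms cancel by the chain rule. The functions used below, and their derivatives, are dominated by polynomials of bounded degree in the likelihood ratios. These are integrable because $\tau\|\Omega\|\to0$.

The likelihood ratio is $\Lambda_\theta=\exp\{\langle\omega_\theta,S\rangle-\kappa_\theta(t)\}$. Applying (15) to $f=e^{\langle\omega_\theta,\cdot\rangle}$ yields

$$\dot\kappa_\theta=\tfrac12\mathbb E_{t,\theta}\langle\omega_\theta,\Gamma\omega_\theta\rangle.$$

For the loss $L$, the Bayes risk is $\mathbb E_{t,0}\min_a\sum_\theta\pi_\theta L(\theta,a)\Lambda_\theta$. Replace the minimum by

$$f_t(S)=-u^{-1}\log\sum_a\exp\Big\{-u\sum_\theta\pi_\theta L(\theta,a)\Lambda_\theta\Big\},$$

which converges to it uniformly as $u\to\infty$. Then

$$\nabla f_t=\sum_\theta\pi_\theta L_\theta\Lambda_\theta\,\omega_\theta,\qquad\partial_tf_t=-\sum_\theta\pi_\theta L_\theta\Lambda_\theta\,\dot\kappa_\theta,$$

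where $L_\theta=L_\theta(t,S)\in[0,1]$ is a smooth weighted average of the values $L(\theta,a)$.

Since the Hessian is symmetric, we may replace $\Gamma$ by $\Gamma+t\mathcal A$ in (15). Using $\langle\omega_\theta,\mathcal A\omega_\theta\rangle=0$, we obtain

$$\frac d{dt}\mathbb E_{t,0}f_t(S)=\frac12\sum_\theta\pi_\theta\,\mathbb E_{t,\theta}\Big[L_\theta\{\langle\omega_\theta,\Gamma\omega_\theta\rangle-2\dot\kappa_\theta\}+\langle(\Gamma+t\mathcal A)\omega_\theta,\nabla L_\theta\rangle\Big].$$

The expectation of the first term is bounded by the standard deviation in (14).

For the second term, condition on the $k_1$ vectors coming from sampled curves. This fixes $\Gamma$. It is then enough to show that, for deterministic $(G,g)$,

$$|\mathbb E\langle(G,g),\nabla L_\theta\rangle|\le ck^{-1/2}|(G,g)|, \tag{16}$$

where the expectation is over the $k+1$ white noise vectors.

Let $s$ be the sum of these vectors and $W$ their centered scatter matrix. They are independent, $s$ is Gaussian with covariance $(k+1)(I+A)$, and $W\sim\mathrm{Wishart}_N(k,I+A)$. Translating $S$ in the direction $(G,g)$ corresponds to the divergence-free vector field

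$$\left(2G-\frac{2\operatorname{sym}(gs')}{k+1},\ g\right)$$

in the variables $(W,s)$. We integrate by parts, as in the Wishart identity of Stein and Haff (Haff, 1979). There are no boundary terms, because $N/k\to0$ and the density of $W$ contains the factor $(\det W)^{(k-N-1)/2}$.

The Fisher information for translating $s$ by $g$ is at most $c|g|^2/k$. For translating $W$ by a symmetric $D$, it equals

$$\frac{k-N-1}2\,\mathbb E\operatorname{tr}\{(W^{-1}D)^2\}=\frac{(k-N-1)\|D_*\|_F^2+(\operatorname{tr}D_*)^2}{2(k-N)(k-N-3)}\le\frac{c\|D\|_F^2}k.$$

Here $D_*=(I+A)^{-1/2}D(I+A)^{-1/2}$, and the equality is the second moment formula for the inverse Wishart law (von Rosen, 1988). Since $0\le L_\theta\le1$ and $\mathbb E|s|^2\le ck^2$, the Cauchy–Schwarz inequality gives (16). Integrating in $t$ and letting $u\to\infty$ proves the lemma. ∎

**Averaging over the designs.** The designs are observed and ancillary, so the Bayes risk is the average of the conditional Bayes risks. We therefore average (14) over the designs, for fixed $t$ and $\theta$. The operator $\mathcal A$ will depend neither on $\theta$ nor on the designs.

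Given its design, a vector $w$ from a sampled curve is $N(V\beta,V)$, where

$$V=M_t^{1/2}(I-M_t^{1/2}\Omega M_t^{1/2})^{-1}M_t^{1/2}=M_t+M_t\Omega V\preceq2M_t.$$

Thus $\|V\|\le c\tau$, and $\mathbb EV\preceq3I$ by (12). The vector $e=\Omega w+\beta$ has conditional mean $\bar e=\beta+\Omega V\beta$, with $|\bar e|\le2|\beta|$. Given the design,

$$\|\operatorname{Cov}e\|\lesssim\tau q^2,\qquad\mathbb E|e|^2\lesssim\tau r^2,\qquad\mathbb E|w|^2\lesssim\tau N.$$

In this notation,

$$\langle\omega_\theta,\Gamma\omega_\theta\rangle=\sum_ie_i'F_ie_i,\qquad\Gamma\omega_\theta=\sum_i\left(\operatorname{sym}(F_ie_iw_i'),\ F_ie_i\right).$$

By the Gaussian Poincaré inequality,

$$\operatorname{Var}(e'Fe)\le4\|\operatorname{Cov}e\|\,\mathbb E|Fe|^2\lesssim\eta^2\tau^2q^2r^2.$$

Hence the first term in (14) is $\lesssim\zeta$.

Under the joint law of designs and data, $\Gamma\omega_\theta$ is a sum of $k_1$ independent, identically distributed terms. Gaussian fourth moment bounds show that each has second moment $\lesssim\eta^2\tau^2r^2N=\zeta^2$. Therefore

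$$k^{-1/2}\,\mathbb E|\Gamma\omega_\theta-\mathbb E\Gamma\omega_\theta|\lesssim\zeta. \tag{17}$$

We next compute the mean. Given the design, the expectations of $Few'$ and $Fe$ are

$$F\Omega+tF\Omega F+\Upsilon V^{1/2}\qquad\text{and}\qquad F\beta+F\Omega V\beta,$$

where $\Upsilon=F(\Omega M_t\Omega+\bar e\beta')V^{1/2}$. We have $|F\Omega V\beta|\lesssim\zeta/\sqrt k$. Using $\mathbb EV\preceq3I$ twice, we also have

$$\|\mathbb E\Upsilon V^{1/2}\|_F^2\le3\,\mathbb E\|\Upsilon\|_F^2\lesssim\eta^2\tau^2q^2\,\mathbb E\left(\|\Omega V^{1/2}\|_F^2+|V^{1/2}\beta|^2\right)\lesssim\zeta^2/k.$$

The terms $\mathbb EF\Omega$ and $\mathbb EF\beta$ are controlled by (12). It follows that

$$k^{-1/2}\left|\mathbb E\Gamma\omega_\theta-k_1t\,(\mathbb E[F\Omega F],0)\right|\lesssim\zeta+\sqrt p\,m^{-3/4}\le\zeta+m^{-1/12}. \tag{18}$$

The remaining term satisfies $\langle G,\mathbb E[F\Omega F]\rangle=\mathcal L(\tilde\Omega,\tilde G)$. We reduce it by our choice of $\mathcal A$. Decompose each symmetric matrix as

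$$G=\sum_{j\in\mathcal J}G_{[j]},\qquad G_{[j]}=\sum_{\min(j_1,j_2)=j}\Pi_{j_1}G\Pi_{j_2}.$$

The bound $|\Pi_j\phi|^2\le cj$ and (10) give, respectively,

$$\|G_{[j]}\|_\diamond\lesssim j^{1/2}\|G\|_F,\qquad\|\tilde\Omega_{[j]}\|_\diamond\lesssim rp^{1/4}j^{-1/2}. \tag{19}$$

Define

$$\mathcal L^\flat(G_1,G_2)=\sum_j\mathcal L(G_{1[j]},G_{2[j]})+2\sum_{j_2<j_1}\mathcal L(G_{1[j_1]},G_{2[j_2]}).$$

The form $\mathcal L^\flat-\mathcal L$ is antisymmetric, so

$$\langle(G_2,g_2),\mathcal A(G_1,g_1)\rangle=k_1(\mathcal L^\flat-\mathcal L)(\tilde G_1,\tilde G_2)$$

defines a skew-symmetric operator. Adding $t\mathcal A\omega_\theta$ replaces $\mathcal L$ by $\mathcal L^\flat$ in the remaining term. Only pairs with $j_2\le j_1$ occur in $\mathcal L^\flat$. Thus (13), (19) and $\|\tilde G\|_F\le\|G\|_F$ give

$$|\mathcal L^\flat(\tilde\Omega,\tilde G)|\lesssim\frac{rp^{1/4}}m\|G\|_F.$$

The contribution of this term to (14) is $\lesssim\sqrt k\,rp^{1/4}/m=p^{3/4}/m$.

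Together with (6), (17) and (18), this bounds the difference of Bayes risks by $\ell^c(m^{-1/20}+p^{3/4}/m)$, uniformly over decision problems. By (5), the local Le Cam distance obeys the same bound. Adding the errors from truncation, localization and the change of law of $y$ proves (8), and hence the theorem. ∎

### 5.2 Proof of Theorem 2

We count correctly guessed bits, a device used by Brown and Zhang (1998). Let $\psi$ be smooth, supported in $(0,1)$, and of unit $L_2$ norm. Put

$$k=\lfloor c_1(m\sqrt n)^{1/(2\alpha+1)}\rfloor,\qquad\psi_u(t)=\sqrt k\,\psi(kt-u+1),\quad 1\le u\le k.$$

For $\iota\in\{0,1\}^k$, take

$$\mu=0,\qquad C_\iota=\frac1{m\sqrt n}\sum_u\iota_u\,\psi_u\otimes\psi_u.$$

Since $\|\psi_u\|_{\mathcal H(K)}^2\le ck^{2\alpha}$, condition (4) holds for small $c_1$. Give $\iota$ the uniform prior. Note that $k\to\infty$, $m=O(n^{3/14})$ and $k=O(n^{1/7})$.

Given the designs, each experiment splits into $k$ independent testing problems. Problem $u$ consists of independent observations $N(0,1+\iota_ua_i)$, $i\le n$. In $\mathcal W_{n,m}$ we have $a_i=n^{-1/2}$. In $\mathcal E_{n,m}$,

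$$a_i=\frac{J_{iu}}{m\sqrt n},\qquad J_{iu}=\sum_j\psi_u(T_{ij})^2.$$

In both cases $a_*:=\max_ia_i\le ck/\sqrt n$.

Put $v=\sum_ia_i^2$. Under the two hypotheses, the log-likelihood ratio has mean $\mp(v/4)\{1+O(a_*)\}$ and variance $(v/2)\{1+O(a_*)\}$. For $v\ge1$, the Berry–Esseen theorem shows that the Bayes success probability is

$$\Phi(\sqrt{v/8})+O(k/\sqrt n), \tag{20}$$

where $\Phi$ is the standard normal distribution function.

In $\mathcal W_{n,m}$, $v=1$. In $\mathcal E_{n,m}$ we have $\mathbb EJ_{iu}^2\ge m^2+m(k-1)$, and Rosenthal's inequality gives $\mathbb EJ_{iu}^4\le c(m^4+mk^3)$. By Chebyshev's inequality, $v\ge1+k/(2m)$ in all $k$ problems, except with probability at most

$$c\left(\frac{m^2}{nk}+\frac{k^2}{nm}\right)\to0.$$

Let $p_0$ be the success probability for one bit in $\mathcal W_{n,m}$. Since $k/\sqrt n=o\{\min(1,k/m)\}$, (20) shows that on these designs every bit has success probability at least $p_0+g$ in $\mathcal E_{n,m}$. Here $g=c_2\min(1,k/m)$ for a small $c_2>0$.

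Let the loss be zero if at least $k(p_0+g/2)$ bits are guessed correctly, and one otherwise. The posterior is a product, so the bitwise Bayes rule stochastically maximizes the number of correct guesses. In $\mathcal W_{n,m}$ this number is $\mathrm{Bin}(k,p_0)$. In $\mathcal E_{n,m}$, on the above designs, it dominates $\mathrm{Bin}(k,p_0+g)$. The central limit theorem and (5) give

$$\delta(\mathcal W_{n,m},\mathcal E_{n,m})\ge2\Phi(\sqrt k\,g)-1-o(1).$$

Both assertions follow, because $\sqrt k\,g=c_2\min(\sqrt k,k^{3/2}/m)$ and $k^{3/2}/m\asymp(n/m^\gamma)^{3/(8\alpha+4)}$. ∎

### 5.3 Proof of Proposition 4

(a) Take $C=0$ and the two means $0$ and $c_1m^{-\alpha}\sin(2\pi mt)$, with $c_1$ small. They agree on the grid. In $\mathcal W_{n,m}$ they can be distinguished consistently, since $nm^{1-2\alpha}\to\infty$. Now apply (5) to this testing problem.

(b) Let $d=\lceil\log_2n\rceil$. Attach a sign $\iota_u$ to each label $u\in\{\pm1\}^d$, and give the signs the uniform prior. Let $X$ be uniformly distributed over the functions

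$$x_u=c_1d^{-\alpha-1/2}\sum_{j\le d}u_j\varphi_{j+2}+\iota_um^{-1/2}\varphi_2.$$

Condition (4) holds for small $c_1$ and large $n$. Since $m\ge(\log n)^{2\alpha+3}$, the labels of all $n$ curves can be recovered in $\mathcal W_{n,m}$ with probability tending to one. We reveal the labels in $\mathcal E_{n,m}$, which can only lower its Bayes risk.

If label $u$ occurs $n_u$ times, its sign is guessed correctly in $\mathcal W_{n,m}$ with probability $\Phi(\sqrt{n_u})$. In $\mathcal E_{n,m}$ the optimal probability is $\mathbb E\Phi(\sqrt{I_u})$, where $I_u$ is the sum of $\varphi_2(T_{ij})^2/m$ over the points on those curves.

The function $\Phi(\sqrt x)$ is concave and $\mathbb EI_u=n_u$, so the second probability is at most the first. When $n_u=1$, $I_u$ lies in $[0,2]$ and has variance $1/(2m)$. Uniform concavity on this interval makes the difference at least $c/m$.

On average at least $n/e$ labels occur exactly once. The expected numbers of correct signs therefore differ by at least $cn/m$, which is of larger order than $\sqrt n$. Both counts have variance $O(n)$. Indeed, given the labels each is a sum of at most $2n$ independent indicators, and changing one label changes its conditional mean by at most two, so the Efron–Stein inequality applies.

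As in Section 5.2, bitwise guessing is optimal for a threshold loss. Placing the threshold midway between the two expected counts gives $\delta(\mathcal E_{n,m},\mathcal W_{n,m})\to1$. ∎

## References

[1] Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002), Asymptotic equivalence theory for nonparametric regression with random design, *Annals of Statistics*, **30**, 688–707.

[2] Brown, L. D. and Low, M. G. (1996), Asymptotic equivalence of nonparametric regression and white noise, *Annals of Statistics*, **24**, 2384–2398.

[3] Brown, L. D. and Zhang, C.-H. (1998), Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2, *Annals of Statistics*, **26**, 279–287.

[4] Butucea, C., Meister, A. and Rohde, A. (2024), Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise, arXiv:2410.05751.

[5] Cai, T. T. and Yuan, M. (2010), Nonparametric covariance function estimation for functional and longitudinal data, Technical report.

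[6] Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010), Asymptotic equivalence of spectral density estimation and Gaussian white noise, *Annals of Statistics*, **38**, 181–214.

[7] Gupta, N. and Sriperumbudur, B. K. (2026), Minimax optimal estimation of mean and covariance functions with spectral regularization, arXiv:2603.18311.

[8] Haff, L. R. (1979), An identity for the Wishart distribution with applications, *Journal of Multivariate Analysis*, **9**, 531–544.

[9] Hall, P., Müller, H.-G. and Wang, J.-L. (2006), Properties of principal component methods for functional and longitudinal data analysis, *Annals of Statistics*, **34**, 1493–1517.

[10] Johnstone, I. M. (2001), On the distribution of the largest eigenvalue in principal components analysis, *Annals of Statistics*, **29**, 295–327.

[11] Le Cam, L. and Yang, G. L. (2000), *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed., Springer, New York.

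[12] Meister, A. (2011), Asymptotic equivalence of functional linear regression and a white noise inverse problem, *Annals of Statistics*, **39**, 1471–1495.

[13] Muirhead, R. J. (1982), *Aspects of Multivariate Statistical Theory*, Wiley, New York.

[14] Nussbaum, M. (1996), Asymptotic equivalence of density estimation and Gaussian white noise, *Annals of Statistics*, **24**, 2399–2430.

[15] Reiß, M. (2008), Asymptotic equivalence for nonparametric regression with multivariate and random design, *Annals of Statistics*, **36**, 1957–1982.

[16] Slepian, D. (1962), The one-sided barrier problem for Gaussian noise, *Bell System Technical Journal*, **41**, 463–501.

[17] Tropp, J. A. (2012), User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, **12**, 389–434.

[18] Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

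[19] von Rosen, D. (1988), Moments for the inverted Wishart distribution, *Scandinavian Journal of Statistics*, **15**, 97–109.

[20] Yan, S. and Yao, F. (2026), Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228.

[21] Zhang, X. and Wang, J.-L. (2016), From sparse to dense functional data and beyond, *Annals of Statistics*, **44**, 2281–2321.

## Appendix

### A.1 Proof of Lemma 6

The argument uses a blockwise form of Cai and Yuan's tensor product observation: the size of a covariance block is bounded by a product of two one-dimensional quantities.

We have $0\preceq H\preceq I$, $H\preceq mC$ and $j_0\asymp mj_0^{-2\alpha}$. Hence (7) gives

$$\operatorname{tr}H\le cj_0,\qquad\operatorname{tr}(\Pi_jH)\le cmj^{-2\alpha},\quad j\in\mathcal J. \tag{21}$$

Put $X^\circ=X-\mu$. Then $m\,\mathbb E|\Sigma^{-1/2}X^\circ|^2=\operatorname{tr}H$. Writing $P_j=I-(I-P_j)$ and using $\Sigma\succeq I$, we get $\mathbb E|\Sigma^{-1/2}P_jX^\circ|^2\le cj_0^{-2\alpha}$ for every $j\ge j_0$. With (7), this yields for $j\in\mathcal J$

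$$\mathbb E|\Sigma^{-1/2}\Pi_jX^\circ|^2\le cj^{-2\alpha},\qquad\operatorname{tr}(\Sigma^{-1}\Pi_j\Sigma\Pi_j)\le cj. \tag{22}$$

The second bound also holds with $P_j$ in place of $\Pi_j$, for every $j\ge j_0$.

Let $\bar z$ be the sample mean and $W\sim\mathrm{Wishart}_N(k,\Sigma)$ the centered scatter matrix. Define

$$\hat\Sigma=I+\sum_{j_1j_2\le p}\Pi_{j_1}(W/k-I)\Pi_{j_2},\qquad\hat H=I-(k-N+1)W^{-1},\qquad j_*=\min(N,\lceil p\rceil).$$

Our subset consists of all $\theta$ satisfying the following four conditions.

1. $\|\Sigma^{-1/2}(W/k-\Sigma)\Sigma^{-1/2}\|\le\ell q$.
2. $\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F\le\ell^2r$.
3. $|\Sigma^{-1/2}(P_{j_*}\bar z-\sqrt m\mu)|\le\ell\min(q,r)$.
4. Outside a set of $t$ of measure at most $1/(kN^3)$, for all $j_1,j_2\in\mathcal J$,
$$|\phi(t)'\Pi_{j_1}(\hat H-H)\Pi_{j_2}\phi(t)|\le\ell^2\sqrt{j_1j_2/k}.$$

We first show that the true parameter satisfies them with probability at least $1-c/\ell$.

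The left side of condition 1 has expectation at most $cq$ (Vershynin, 2018, Theorem 4.7.1).

In condition 2, (22) shows that each retained block contributes an error with second moment at most $cj_1j_2/k\le cr^2$. By (22) and the Cauchy–Schwarz inequality, each omitted block contributes at most $cm(j_1j_2)^{-\alpha}\le cr$. There are at most $c\ell$ blocks, so the expectation is at most $c\ell r$.

In condition 3, the total variance is at most $cj_*/k$. The bias vanishes if $j_*=N$. Otherwise it is at most $c\sqrt m\,p^{-\alpha}\le cr$, and in that case $r\le q$. Markov's inequality now handles the first three conditions.

For condition 4, recall that $a'\Sigma^{-1}a/a'W^{-1}a\sim\chi^2_{k-N+1}$ for fixed $a\ne0$ (Muirhead, 1982, Theorem 3.2.12). Thus $|a'(\hat H-H)a|\le\ell|a|^2/\sqrt k$ outside a negligible event. By polarization and $|\Pi_j\phi|^2\le cj$, the inequality in condition 4 fails with negligible probability at each $t$. Fubini's theorem and Markov's inequality give condition 4.

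Now suppose that $\theta$ and $\theta_0$ both satisfy the four conditions. Since $\ell q\to0$, condition 1 gives $\|A\|\lesssim q$. In particular, $\Sigma$ and $\Sigma_0$ are within a factor of two of each other. Conditions 2 and 3 and the triangle inequality then give the rest of (9).

For (10), put $G=\Pi_{j_1}(H-H_0)\Pi_{j_2}$ and $x=j_1j_2/p$. Since $H$ and $H_0$ are positive semidefinite, (21) and the Cauchy–Schwarz inequality give

$$\|G\|_F+\|\phi'G\phi\|_{L_1}\le cm(j_1j_2)^{-\alpha}=crx^{-\alpha}.$$

Also $\|G\|_F\le\|H-H_0\|_F\le2\|A\|_F\lesssim r$. Hence $\|G\|_F\lesssim rx^{-1/4}$.

By condition 4, $|\phi'G\phi|\lesssim r\sqrt x$ outside a set of measure $2/(kN^3)$. On that set it is at most $cN$. Combining these facts with the $L_1$ bound, and using $j_1,j_2\le2N$, we obtain

$$\|\phi'G\phi\|_{L_2}^2\lesssim r^2\min(x,x^{1/2-\alpha})+\frac1{kN}\lesssim r^2x^{-1/2}.$$

This proves (10). ∎

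### A.2 Proof of Lemma 7

Put $Z=\Xi H_0^{1/2}$ and $R=(I+H_0^{1/2}\Xi H_0^{1/2})^{-1}$. Since $\Xi\succeq-I$, we have $0\prec R\preceq\Sigma_0\preceq cmI$. The Woodbury identity gives

$$\Psi=\Xi-ZRZ'. \tag{23}$$

Suppose that $\|\Xi\|\le\eta$. If $\eta\le1/2$, the definition of $\Psi$ gives $\|F\|\le2\eta$. Otherwise, (23) and $I+F=B'B$ give $-I\preceq F\preceq\eta I$, with the same conclusion.

All matrices below, other than $G$, are bounded by a fixed power of $m$. Negligible events therefore affect neither (12) nor (13), and we may work with the original $\Psi$.

By $H_0\preceq I$, $H_0\preceq mC_0$ and (7), for every $j\ge1$,

$$\phi'H_0\phi\le cj+cmj^{1-2\alpha}.$$

Taking $j=\lceil m^{1/(2\alpha)}\rceil$ shows that $\sup_t\phi'H_0\phi\le h:=cm^{1/4}$.

Write $\phi_a=\phi(T_a)$ and $\xi_a=\phi_a\phi_a'-I$. Define $Z_1,R_1,\Psi_1$ as above from $\Xi_1=\Xi-\phi_1\phi_1'/m$. This matrix is independent of $\phi_1$ and also satisfies $\Xi_1\succeq-I$.

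By the matrix Bernstein inequality, $\|H_0^{1/2}\Xi H_0^{1/2}\|\le1/4$ outside a negligible event. We may therefore use the bounds $\|R\|,\|R_1\|\le2$. Direct calculation gives

$$\mathbb EZZ'\preceq(h/m)I,\qquad\mathbb EZ_1Z_1'\preceq(4h/m)I. \tag{24}$$

Since $\mathbb E\Xi=0$, (23) and (24) prove (12).

By polarization, it suffices to prove (13) for $G_1=G_2=G$. From (23),

$$\operatorname{tr}\{(G\Psi)^2\}=2\operatorname{tr}(G\Xi G\Psi)-\operatorname{tr}\{(G\Xi)^2\}+\operatorname{tr}\{(GZRZ')^2\}. \tag{25}$$

We bound the expectations of the three traces separately. The middle one is explicit:

$$\mathbb E\operatorname{tr}\{(G\Xi)^2\}=\frac{\|\phi'G\phi\|_{L_2}^2-\|G\|_F^2}m.$$

For the first trace, the resolvent identity and the Sherman–Morrison formula give

$$\Psi-\Psi_1=\frac{uu'}{m+\phi_1'H_0^{1/2}R_1H_0^{1/2}\phi_1},\qquad u=\phi_1-Z_1R_1H_0^{1/2}\phi_1.$$

The design points are exchangeable, and $\xi_1$ is centered and independent of $\Psi_1$. Hence

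$$|\mathbb E\operatorname{tr}(G\Xi G\Psi)|=|\mathbb E\operatorname{tr}\{G\xi_1G(\Psi-\Psi_1)\}|\le\frac1m\,\mathbb E\{(\phi_1'Gu)^2+|Gu|^2\}.$$

When $\|R_1\|\le2$, the expression in the last braces is at most

$$2(\phi_1'G\phi_1)^2+2|G\phi_1|^2+8h|Z_1'G\phi_1|^2+8h\|GZ_1\|_F^2.$$

By independence and (24), its expectation is at most $c(1+h^2/m)\|G\|_\diamond^2\le c\|G\|_\diamond^2$.

The last trace in (25) is nonnegative, and is at most $4\|Z'GZ\|_F^2$ when $\|R\|\le2$. Now

$$Z'GZ=m^{-2}\sum_{a,b}H_0^{1/2}\xi_aG\xi_bH_0^{1/2}.$$

Each summand has second moment at most $ch^2\|G\|_\diamond^2$ in Frobenius norm. Among the summands with $a\ne b$, those belonging to different unordered pairs are orthogonal. Applying the triangle inequality to the $m$ summands with $a=b$, we conclude that

$$\mathbb E\|Z'GZ\|_F^2\le\frac{ch^2}{m^2}\|G\|_\diamond^2\le\frac cm\|G\|_\diamond^2.$$

Substituting the three bounds in (25) proves (13). ∎
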